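# ORDER ESTIMATION UNDER NONSTATIONARY VOLATILITY: A SHARP GROWTH THRESHOLD FOR MEDIAN AUTOREGRESSIONS WITH ARBITRARY ROOTS

Claude

*Autonomous unpublished manuscript*

We study univariate autoregressions without deterministic terms, with unrestricted characteristic roots and with errors $\sigma_t\varepsilon_t$. The $\varepsilon_t$ have conditional median zero and conditional densities obeying fixed upper and lower bounds; no moments are required. The unknown predictable scale $\sigma_t$ may vanish, oscillate or explode, but must be positive at least once. We construct a sign-based information criterion which estimates the order $p_0$ and the coefficients strongly consistently whenever the series grows no faster than $(t!)^\gamma$ for some $\gamma<1/(2p_0)$. For $\gamma>1/(2p_0)$ no estimator can do so, even if the errors are independent and Gaussian with known variances. If the median is replaced by the mean, exponentially vanishing noise can already rule out consistent order estimation.

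*AMS subject classifications.* Primary 62M10; secondary 62F12, 62G35, 93E12.

*Key words and phrases.* Order estimation, strong consistency, explosive roots, time-varying variance, vanishing noise, sign statistics, identifiability.

**1. Introduction.** An autoregression may be nonstationary because of its characteristic roots or because of the scale of its errors. For order estimation the first possibility is well understood. The stationary theory of Hannan and Quinn (1979) was followed by weak consistency results for unit roots in Paulsen (1984) and Tsay (1984). Pötscher (1989), building on Lai and Wei (1983), proved strong consistency in the nonexplosive and the purely explosive case; see also Wei (1992). Nielsen (2006) obtained penalties that work for every configuration of roots.

Much less is known about the second possibility. Paulsen and Tjøstheim (1985), Pötscher (1989) and Nielsen (2006) admit time-dependent variances, but the strong consistency results of the last two papers require bounded conditional moments and a conditional variance that stays away from zero, at least on average. Cavaliere, Phillips, Smeekes and Taylor (2015) and Boswijk, Cavaliere, De Angelis and Taylor (2023) treat lag selection under regular volatility profiles. For known order, Xu and Phillips (2008) and Zhu (2019) estimate stable autoregressions whose error scale is a bounded positive function of $t/T$, and Zhu and Ling (2015) allow stationary heavy-tailed heteroskedasticity of unknown form. Exploding or vanishing volatility has been handled within parametric models, for example the first-order double autoregressions of Guo, Li and Li (2019) and Li, Guo and Zhu (2019). Pötscher (1989, Remark 4 in each of Sections 2 and 3) points out what is at stake when the noise dies out. Small errors ought to make selection easier, but in an autoregression they also make the design degenerate, and it is unclear which effect prevails.

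This paper determines how much nonstationarity of both kinds the order can withstand. We assume that the errors have conditional median zero, that after division by an unknown predictable scale their conditional densities satisfy fixed bounds, and that they are not all zero. All conditionally symmetric unimodal errors that are not all zero are covered. For the roots nothing is assumed, and for the scale no lower bound, smoothness, ergodicity or model. The answer then depends on a single number, the growth exponent
$$\Gamma=\limsup_{t\to\infty}\frac{\log^+|y_t|}{t\log t}.$$
One criterion, which needs no upper bound for the order, recovers the order $p_0$ and the coefficients almost surely on the event $\Gamma<1/(2p_0)$ (Theorem 2.3). This includes every series that grows at most exponentially. It also includes noise that decays at any speed, or consists of a single shock. The constant $1/(2p_0)$ cannot be increased for any estimator (Theorem 3.1).

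Two further results show that the classical approach cannot reach this conclusion. With martingale difference errors, vanishing noise can make an autoregression of order 1 indistinguishable from one of order 0 (Theorem 3.2). Moreover, the usual least-squares criteria fail for every nonrandom penalty when the errors are independent and Gaussian with standard deviation $1/t$ (Theorem 3.3).

Several ingredients of the criterion are borrowed. Products of residual signs and predictable instruments give tests that remain valid under arbitrary heteroskedasticity; see Campbell and Dufour (1995) and Coudin and Dufour (2009). Normalizing by the recent past resembles the self-weighting of Ling (2005), and maximizing a sign statistic over directions resembles the regression depth of Rousseeuw and Hubert (1999). Code-length penalties are used as in Barron and Cover (1991), and bounds uniform in time as in Darling and Robbins (1967). Factorization of the autoregressive polynomial is central to Lai and Wei (1983), and small-ball conditions were used for linear systems by Simchowitz, Mania, Tu, Jordan and Recht (2018). What is new is the proof that *all* wrong parameters are rejected simultaneously, whatever the volatility does below the growth threshold.

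Section 2 introduces the criterion and states its consistency, Section 3 gives the negative results and Section 4 collects some further remarks. The Appendix contains the proofs.

**2. A sign criterion and its consistency.** Let $(y_t)_{t\ge1}$ be a real-valued process, adapted to a filtration $(\mathscr F_t)_{t\ge0}$, with
$$y_t=\beta_1y_{t-1}+\cdots+\beta_{p_0}y_{t-p_0}+u_t,\qquad t>p_0,\tag{2.1}$$
where $\beta_{p_0}\ne0$ if $p_0\ge1$. The starting values $y_1,\dots,y_{p_0}$ and the vector $\beta=(\beta_1,\dots,\beta_{p_0})'$ are otherwise arbitrary. We put $y_t=0$ for $t\le0$ and $\operatorname{sgn}0=0$, and write $L$ for the lag operator. The norm $\|\cdot\|$ of a vector or polynomial is the sum of the moduli of its entries or coefficients. "Eventually" means for all $T\ge T(\omega)$, almost surely.

Consider the following conditions on the errors.

**(1)** $E(\operatorname{sgn}u_t\mid\mathscr F_{t-1})=0$ a.s. for $t>p_0$.

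**(2)** For $t>p_0$ we have $u_t=\sigma_t\varepsilon_t$, where $\sigma_t\ge0$ is $\mathscr F_{t-1}$-measurable and $\varepsilon_t$ is $\mathscr F_t$-measurable. Given $\mathscr F_{t-1}$, the variable $\varepsilon_t$ has a density $f_t$ with
$$K^{-1}\mathbf 1(|x|\le K^{-1})\le f_t(x)\le K/(1+|x|),\qquad x\in\mathbb R,$$
for some constant $K\ge1$. Almost surely $\sigma_t>0$ for at least one $t>p_0$.

The constant $K$ need not be known. The scale $\sigma_t$ need not be a function of past observations, since the filtration may contain unobserved variables. Besides $\Gamma$ we use $\Gamma_0=\limsup_t t^{-1}\log^+|y_t|$. By (2.1), neither the value of $\Gamma$ nor the finiteness of $\Gamma_0$ changes if $y_t$ is replaced by $u_t$.

For a candidate $b\in\mathbb R^p$, $p\ge0$, write
$$\psi_b(z)=1-b_1z-\cdots-b_pz^p=\prod_{i=1}^p(1-\mu_iz),\qquad r_t(b)=\psi_b(L)y_t,$$
where the $\mu_i$ are complex and may be zero. Let $\mathscr A(b)$ consist of the at most $2^p$ polynomials $\operatorname{Re}\prod_{i\in I}(1-\mu_iz)$, $I\subseteq\{1,\dots,p\}$, the real part being taken coefficientwise. For $a\in\mathscr A(b)$, $q\ge1$ and an integer vector $g\in\mathbb Z^q$ define
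$$X_t(a)=(a(L)y_t,\dots,a(L)y_{t-q+1})',\qquad h_t(a,g)=\chi\bigl(g'X_{t-1}(a)/\|X_{t-1}(a)\|\bigr).$$
Here $\chi(x)=\operatorname{sgn}(x)\min\{1,(|x|-1)^+\}$ and $0/0=0$. Thus $h_t$ is a smoothed sign of a linear combination of prefiltered past values. Put
$$S_n(b,a,g)=\sum_{t=p+1}^nh_t(a,g)\operatorname{sgn}r_t(b),\qquad \operatorname{size}(g)=2\sum_{i=1}^q\{1+\log(1+|g_i|)\}.$$
The lack of fit of $b$ is measured by
$$D_T(b)=\max_{n\le T,\;a\in\mathscr A(b),\;g}\left[\frac{S_n(b,a,g)^2}{2n}-\operatorname{size}(g)-2\log(n+1)\right]^+,\tag{2.2}$$
where $g$ ranges over $\bigcup_{q\ge1}\mathbb Z^q$. Let $D_T^*(p)=\inf_{b\in\mathbb R^p}D_T(b)$. Only finitely many $g$ can contribute to (2.2), so $D_T^*(p)$ is a semialgebraic, hence Borel, function of the data.

Given a nonrandom penalty $C(T)>0$, let $\hat p_T$ minimize
$$D_T^*(p)+pC(T)\tag{2.3}$$
over *all* $p\ge0$. Let $\hat\beta_T\in\mathbb R^{\hat p_T}$ be any vector with $D_T(\hat\beta_T)\le D_T^*(\hat p_T)+1$.

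Consistency rests on two lemmas. The first says that the lack of fit of the true parameter stays bounded.

LEMMA 2.1. *Under* (1), $P(\sup_TD_T(\beta)>x)\le2^{p_0}e^{-x}$ *for all* $x>0$.

The second says that the lack of fit diverges uniformly over wrong parameters. For $\rho>0$ let $B_\rho$ be the set of all $b\in\mathbb R^p$, $0\le p\le p_0$, with $\|b-\beta\|\ge\rho$, where $b$ is padded with zeros if $p<p_0$. This set is not assumed to be bounded.

LEMMA 2.2. *Assume* (1) *and* (2), *and let* $p_0\ge1$ *and* $\rho>0$.

(a) *Almost surely on* $\{\Gamma<1/(2p_0)\}$ *there is a* $c=c(\omega)>0$ *such that* $\inf_{B_\rho}D_T(b)\ge T^c$ *for all large* $T$.

(b) *Almost surely on* $\{\Gamma_0<\infty\}$ *there is a* $c=c(\omega)>0$ *such that* $\inf_{B_\rho}D_T(b)\ge cT$ *for all large* $T$.

The two lemmas yield the main result.

THEOREM 2.3. *Assume* (1) *and let* $C(T)\to\infty$.

(a) $\hat p_T\le p_0$ *eventually.*

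(b) *If* (2) *holds,* $p_0\ge1$ *and* $\log C(T)/\log T\to0$, *then almost surely on* $\{\Gamma<1/(2p_0)\}$ *we have* $\hat p_T=p_0$ *for all large* $T$ *and* $\hat\beta_T\to\beta$.

(c) *If* (2) *holds,* $p_0\ge1$ *and* $C(T)/T\to0$, *the same conclusions hold almost surely on* $\{\Gamma_0<\infty\}$.

The case $p_0=0$ is settled by (a). The choice $C(T)=\log(T+1)$ is admissible in all three parts. Condition (2) can be dispensed with for symmetric unimodal errors, even if their shape changes arbitrarily over time.

COROLLARY 2.4. *Suppose that for* $t>p_0$ *the law of* $u_t$ *given* $y_1,\dots,y_{t-1}$ *is symmetric about zero and unimodal, an atom at zero being allowed. Suppose that almost surely some* $u_t$, $t>p_0$, *is nonzero. Then Theorem* 2.3 *holds with these assumptions in place of* (1) *and* (2).

REMARK 1. The proof of Lemma 2.2 has three steps.

(i) An observation is informative about a wrong $b$ if $r_t(b)-u_t$ is not much smaller than $\sigma_t$. This difference is the output of a linear system with an invertible transition matrix, so the state of that system cannot collapse quickly. An uninformative stretch, on the other hand, forces the state to jump upward. A bound on growth therefore limits the number of such stretches (Lemma A.2).

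(ii) A candidate may reproduce some roots of (2.1) with exponential precision. Its error then lies in components that are exponentially smaller than the series. Prefiltering with the candidate's own factors exposes these components without a costly increase in $\operatorname{size}(g)$.

(iii) For a given sample size, a candidate root may be neither clearly equal to a true root nor clearly different from it. There are at most $p_0^2$ pairs of roots. Among $p_0^2+1$ well separated sample sizes there is thus one at which no pair is ambiguous. This is the reason for the maximum over $n$ in (2.2).

REMARK 2. Under (1) alone, the sets $\{b\in\mathbb R^{p_0}:D_T(b)\le\log(2^{p_0}/\alpha)\}$ contain $\beta$ for all $T$ simultaneously with probability at least $1-\alpha$. If (2) holds as well, their maximal distance from $\beta$ tends to zero almost surely on $\{\Gamma<1/(2p_0)\}$.

EXAMPLE. Let the $\varepsilon_t$ be i.i.d., independent of the past, with median zero, a density as in (2) and $E\log^+|\varepsilon_t|<\infty$. Suppose that the $\sigma_t$ are not all zero and that
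$$\sigma_t\le\text{const}\cdot\Bigl\{1+\max_{s<t}(\sigma_s+|y_s|)\Bigr\}.$$
Then $1+\max_{s\le t}(\sigma_s+|y_s|)$ grows at each step by at most a factor $\text{const}\cdot(1+|\varepsilon_t|)$. Hence $\Gamma_0<\infty$ a.s. by the strong law, and Theorem 2.3(c) applies. This covers GARCH and double autoregressive volatilities of any order, whether they are stationary, explode or tend to zero. It also covers every bounded scale process, however fast it decays and however rarely it is positive. In each case the roots of (2.1) are arbitrary.

**3. Limits to consistent order estimation.** If two processes have equivalent laws, an estimator that converges in probability to a constant under one does so under the other. When their orders differ, no order estimator is therefore even weakly consistent for both. We first use this to show that the threshold in Theorem 2.3(b) is sharp.

THEOREM 3.1. *Let* $m\ge1$ *and* $\gamma>1/(2m)$. *Let* $u_t=(t!)^\gamma\varepsilon_t$ *with i.i.d. standard normal* $\varepsilon_t$. *For* $\beta\in\mathbb R^m$ *let* $P_\beta$ *be the law of the process* $y_t=\sum_{j=1}^m\beta_jy_{t-j}+u_t$, $t\ge1$, *started from zero. Then* (1) *and* (2) *hold and* $\Gamma=\gamma$ *a.s. Furthermore,* $P_\beta$ *and* $P_{\tilde\beta}$ *are equivalent whenever* $\beta$ *and* $\tilde\beta$ *differ only in the last coordinate.*

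In particular, every process of order $m$ in this family is equivalent to one of lower order. Knowledge of the variances and of the other coefficients does not help. Together, Theorems 2.3 and 3.1 say that no irregular or history-dependent volatility can hide the last lag at a smaller growth exponent than the monotone profile $(t!)^\gamma$ does.

The next result shows that the median in (1) cannot be replaced by the mean.

THEOREM 3.2. *There is a family of processes* $y_t=\beta y_{t-1}+u_t$, $|\beta|\le1/60$, *with mutually equivalent laws, each of which has the following properties.*

(a) *The errors are martingale differences, each* $u_t$ *is bounded, and* (2) *holds with* $K=4$.

(b) $\sup_tE(|u_t|^\alpha\mid\mathscr F_{t-1})<\infty$ *a.s. for every* $\alpha>0$.

(c) $y_t$ *and* $u_t$ *tend to zero exponentially fast a.s.*

The martingale property and (b) also hold for the natural filtration. These processes thus satisfy every assumption on the process in Theorem 3.1 of Pötscher (1989) except the lower bound for the conditional variances. That bound cannot simply be dropped, whichever estimator is used. The obstruction is related to that of Bahadur and Savage (1956). Here, however, the standardized errors are uniformly bounded, and the heavy tails come entirely from the unobserved scale.

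Finally, even where Theorem 2.3 applies, no choice of a nonrandom penalty makes the least-squares criteria work. Let $\hat\sigma_T^2(p)$, $p=0,1$, be the least-squares residual variance of order $p$ over $2\le t\le T$.

THEOREM 3.3. *Let* $y_t=\beta y_{t-1}+\varepsilon_t/t$ *with* $y_0=0$ *and i.i.d. standard normal* $\varepsilon_t$, *and fix* $\beta^*$ *with* $0<|\beta^*|<1$. *Let* $C(T)\ge0$ *be nonrandom. Then the minimizer over* $p\in\{0,1\}$ *of* $\log\hat\sigma_T^2(p)+pC(T)/T$ *is not weakly consistent for the order at both* $\beta=0$ *and* $\beta=\beta^*$. *The same is true for* $\hat\sigma_T^2(p)+pC(T)/T$.

**4. Complementary remarks.** The results extend to the selection of a subset of lags. Having found $\hat p_T$, choose $M\subseteq\{1,\dots,\hat p_T\}$ to minimize
$$\inf\{D_T(b):b\in\mathbb R^{\hat p_T},\ b_j=0\text{ for }j\notin M\}+\operatorname{card}(M)\,C(T).$$
Under the assumptions and on the events of Theorem 2.3(b) or (c), the minimizer equals $\{j:\beta_j\ne0\}$ for all large $T$. Sets that omit a nonzero coefficient are excluded by Lemma 2.2, and proper supersets by Lemma 2.1. This gives, for criterion (2.2), consistent subset selection with arbitrary roots, a problem raised for least squares in Pötscher (1989, Section 3, Remark 3).

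Some limitations should be stated. Criterion (2.3) serves to locate the boundary of what is possible. It involves exponentially many instruments, and we make no claim about its computation or its small-sample behavior. We have not determined the best rate of convergence for the coefficients, and the critical case $\Gamma=1/(2p_0)$ remains open. Intercepts, trends and vector processes are not covered. Since (1) concerns the median, Theorem 2.3 does not contain the martingale difference results quoted in Section 1; by Theorem 3.2, its analogue for martingale differences is false.

## APPENDIX

We use the following inequality of Hoeffding (1963) and Azuma (1967). If $W_1,\dots,W_n$ are adapted and take values in $[-1,1]$, then
$$P\Bigl(\pm\sum_{t\le n}\{W_t-E(W_t\mid\mathscr F_{t-1})\}\ge x\Bigr)\le e^{-x^2/(2n)},\qquad x>0.\tag{A.1}$$

PROOF OF LEMMA 2.1. The set $\mathscr A(\beta)$ is nonrandom, $h_t(a,g)$ is $\mathscr F_{t-1}$-measurable, and $r_t(\beta)=u_t$ for $t>p_0$. By (1) and (A.1), $P(S_n(\beta,a,g)^2/(2n)>x)\le2e^{-x}$. Since $e^{-2}\sum_{k\in\mathbb Z}(1+|k|)^{-2}<1/3$, we have $\sum_ge^{-\operatorname{size}(g)}\le\sum_{q\ge1}3^{-q}=1/2$. Also $\sum_{n\ge1}(n+1)^{-2}<1$. Summing over $n$, $a$ and $g$ gives the result. □

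The proof of Lemma 2.2 needs three auxiliary lemmas. Until the end of that proof we assume (1) and (2) and write $m=p_0\ge1$.

LEMMA A.1. *Let* $t>m$, *let* $w$ *be* $\mathscr F_{t-1}$-*measurable and let* $B$ *be a real number.*

(a) $P\bigl(|w+Bu_t|<\eta\max(|w|,|B|\sigma_t)\mid\mathscr F_{t-1}\bigr)\le4K\eta$ *for* $0<\eta\le1$.

(b) *On* $\{w\ne0\}$, $\operatorname{sgn}(w)E(\operatorname{sgn}(u_t+w)\mid\mathscr F_{t-1})\ge K^{-2}\min(1,|w|/\sigma_t)$, *the minimum being* 1 *if* $\sigma_t=0$.

PROOF. (a) We may assume $B\sigma_t\ne0$ and $\eta\le1/2$. With $s=w/(B\sigma_t)$, the event says that $\varepsilon_t$ lies within $\eta\max(|s|,1)$ of $-s$. On this interval $1+|x|\ge\max(|s|,1)/2$, so the upper bound for $f_t$ gives the claim.

(b) The case $\sigma_t=0$ is trivial. If $\sigma_t>0$ and $w>0$, then by (1) the left-hand side equals $2P(-w/\sigma_t<\varepsilon_t<0\mid\mathscr F_{t-1})$. This is at least $2K^{-1}\min(w/\sigma_t,K^{-1})$. The case $w<0$ is analogous. □

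Write $\phi(z)=\psi_\beta(z)=\prod_{j=1}^m(1-\lambda_jz)$; all $\lambda_j$ are nonzero. A *splitting* is a factorization $\phi=\phi_0\phi_1$ into real polynomials with constant term 1 such that $q=\deg\phi_1\ge1$. There are at most $2^m$ splittings. For a given splitting put
$$X_t=(\phi_0(L)y_t,\dots,\phi_0(L)y_{t-q+1})'.$$
Then $X_t=AX_{t-1}+e_1u_t$ for $t>m$, where $e_i$ is the $i$th unit vector and $A$ is the companion matrix of $\phi_1$. The eigenvalues of $A$ are the $\lambda_j$ belonging to $\phi_1$, so $A$ is invertible. Moreover, $e_i'A=e_{i-1}'$ for $i\ge2$.

For $\theta\in\mathbb R^q$ let $V_\theta=\sum_{i=1}^q\theta_iA^{q-i}$. Then
$$e_q'V_\theta=\theta',\qquad\det V_\theta=\prod_\lambda\sum_{i=1}^q\theta_i\lambda^{q-i},\tag{A.2}$$
the product being over the eigenvalues of $A$ with multiplicity. The linear map $\theta\mapsto V_\theta e_1$ is invertible, because $e_1,Ae_1,\dots,A^{q-1}e_1$ are linearly independent. For $\|\theta\|=1$ define
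$$\xi_t=V_\theta X_t,\qquad M_t=\|\xi_t\|,\qquad w_t=\theta'X_{t-1}=e_q'\xi_{t-1}.\tag{A.3}$$

Let $\tau$ be the first $t>m$ with $\sigma_t>0$. Almost surely $\tau<\infty$ and $X_\tau\ne0$ for every splitting, since on $\{\tau=t\}$ the first entry of $X_t$ has a conditional density.

LEMMA A.2. *There is a constant* $K_1$, *depending only on* $\beta$ *and* $K$, *with the following property. For every splitting, every nonrandom* $\theta$ *with* $\|\theta\|=1$ *and every* $n$, *there is an event of probability at least* $1-e^{-2n}$ *on which* $\tau\le n$ *and* $M_\tau>0$ *imply:*

(a) $M_t\ge e^{-K_1n}M_\tau$ *for* $\tau\le t\le n$.

(b) *For every* $G>0$, *the number of* $t\in(\tau,n]$ *with* $|w_t|\ge e^{-G}\max(M_{t-1},\sigma_t)$ *is at least*
$$\frac{n-\tau}{m}-1-\frac1G\Bigl\{2K_1n+\log\max_{\tau\le t\le n}\frac{M_t}{M_\tau}\Bigr\}.$$

PROOF. Since $V_\theta$ commutes with $A$, we have $\xi_t=A\xi_{t-1}+Bu_t$ with $B=V_\theta e_1$. For $t>m$ let $\zeta_t$ be the smallest nonnegative number such that
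$$|\xi_{t,i}|\ge e^{-\zeta_t}\max\{|(A\xi_{t-1})_i|,\ |B_i|\sigma_t\},\qquad i=1,\dots,q.\tag{A.4}$$
By Lemma A.1(a), $P(\zeta_t>x\mid\mathscr F_{t-1})\le4Kme^{-x}$. Hence $E(e^{\zeta_t/2}\mid\mathscr F_{t-1})\le1+4Km$.

Choose $k\ge\log m$ such that $\|A\xi\|\ge e^{-k}\|\xi\|$ and $\|B\|\ge e^{-k}$ for all splittings, all $\xi$ and all $\theta$ of norm 1. Put $K_1=k+4+2\log(1+4Km)$. By Markov's inequality, with probability at least $1-e^{-2n}$,
$$\sum_{t=m+1}^n(\zeta_t+k)\le K_1n.\tag{A.5}$$
We work on this event. Summing (A.4) over $i$ gives
$$M_t\ge e^{-(\zeta_t+k)}\max(M_{t-1},\sigma_t),\tag{A.6}$$
and (a) follows.

Now consider a block $(s,s+q]\subseteq(\tau,n]$ and put $\Lambda=\sum_{s<t\le s+q}(\zeta_t+k)$. Since $(A\xi)_i=\xi_{i-1}$ for $i\ge2$, repeated use of (A.4) shows that
$$|w_{s+j}|=|\xi_{s+j-1,q}|\ge\exp\Bigl(-\sum_{s<t<s+j}\zeta_t\Bigr)|\xi_{s,q-j+1}|,\qquad1\le j\le q.$$
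Some entry of $\xi_s$ has modulus at least $M_s/q$. Thus the block contains a time $t$ with $|w_t|\ge e^{-\Lambda}M_s$. By (A.6), $\max(M_{t-1},\sigma_t)\le e^\Lambda M_{s+q}$ for every $t$ in the block. So the block contains a time $t$ with
$$|w_t|\ge e^{-G(s)}\max(M_{t-1},\sigma_t),\qquad G(s)=2\Lambda+\log(M_{s+q}/M_s).$$
Also $G(s)\ge0$ by (A.6).

Apply this to $s=\tau,\tau+q,\dots$. There are at least $(n-\tau)/m-1$ complete blocks. The logarithms telescope, so by (A.5) the sum of the $G(s)$ is at most the expression in braces in (b). The number of blocks with $G(s)>G$ is at most this sum divided by $G$. This proves (b). □

The third lemma is deterministic. If $b\in\mathbb R^p$ with $p<m$, we append zeros to $\mu_1,\dots,\mu_p$ so that there are $m$ of them.

LEMMA A.3. *There is a constant* $K_2>1$, *depending only on* $\beta$ *and* $\rho$, *with the following property. Let* $b\in B_\rho$, $0<\eta_2\le1$ *and* $0<\eta_1\le\eta_2^m/K_2$. *Suppose that none of the distances* $|\mu_i-\lambda_j|$ *lies in* $(\eta_1,\eta_2)$. *Then there are a splitting, a polynomial* $a\in\mathscr A(b)$, *a vector* $\theta\in\mathbb R^q$ *with* $\|\theta\|=1$, *a number* $\kappa\ge1/K_2$ *and a real polynomial* $d$ *such that*
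$$\psi_b(z)-\phi(z)=\kappa\Bigl\{\phi_0(z)\sum_{i=1}^q\theta_iz^i+d(z)\Bigr\},$$
$$\|d\|\le K_2\eta_1,\qquad\|a-\phi_0\|\le K_2\eta_1,\qquad|\det V_\theta|\ge\eta_2^{m^2}/K_2.$$

PROOF. In this proof $c>0$ and the constants in $O(\cdot)$ depend only on $\beta$ and $\rho$. By taking $K_2$ large we may assume that $\eta_1/\eta_2^m$, and hence $\eta_1$, is as small as we wish. In particular, the closed discs of radius $\eta_1$ about the distinct $\lambda_j$ are disjoint and do not contain 0.

For each distinct value $\lambda$, pair as many copies of $\lambda$ as possible with numbers $\mu_i$ in its disc. The number of pairs is the same for $\lambda$ and $\bar\lambda$. Therefore the product $\phi_0$ of the factors $1-\lambda_jz$ over the paired $\lambda_j$ is real. Let $\tilde a$ be the product of the factors $1-\mu_iz$ over the paired $\mu_i$, which are all nonzero. Then $a=\operatorname{Re}\tilde a$ belongs to $\mathscr A(b)$, and $\|a-\phi_0\|\le\|\tilde a-\phi_0\|=O(\eta_1)$.

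Write $\phi=\phi_0\phi_1$ and $\psi_b=\tilde a\psi_1$, and let $q$ be the number of unpaired $\lambda_j$, which is also the number of unpaired $\mu_i$. We have $q\ge1$, since otherwise $\rho\le\|\psi_b-\phi\|=O(\eta_1)$. Put $v=\psi_1-\phi_1=\sum_{i=1}^qv_iz^i$ and $e=(\tilde a-\phi_0)\psi_1$. Then
$$\psi_b-\phi=\phi_0v+e,\qquad\|e\|=O\{\eta_1(1+\|v\|)\}.$$
Since $\|\psi_b-\phi\|\ge\rho$, it follows that $\|v\|\ge c$, and then that $\|e\|=O(\eta_1\|v\|)$.

Taking imaginary parts gives $\phi_0\operatorname{Im}v=-\operatorname{Im}e$. Multiplication by $\phi_0$ is injective on the polynomials of degree at most $q$, so $\|\operatorname{Im}v\|=O(\eta_1\|v\|)$. Put $\kappa=\|\operatorname{Re}v\|$, which is thus at least $\|v\|/2$. With $\theta_i=\operatorname{Re}v_i/\kappa$ and $d=\operatorname{Re}e/\kappa$, all assertions except the last one follow.

An unpaired $\mu$ and an unpaired $\lambda$ are more than $\eta_1$ apart, hence at least $\eta_2$ apart. Treating separately the case $|\mu|\ge2|\lambda|+1$, we get $|\lambda-\mu|\ge c\eta_2(1+|\mu|)$. Let $N=\prod(1+|\mu_i|)$, the product being over the unpaired $\mu_i$. Then $\|v\|=O(N)$. For an unpaired $\lambda$ we have $\phi_1(1/\lambda)=0$, so
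$$\Bigl|\sum_iv_i\lambda^{q-i}\Bigr|=|\lambda^q\psi_1(1/\lambda)|=\prod_{\mu_i\text{ unpaired}}|\lambda-\mu_i|\ge c\eta_2^mN.$$
Consequently $|\sum_i\theta_i\lambda^{q-i}|\ge c\eta_2^m-O(\eta_1)\ge c\eta_2^m/2$. Now use (A.2). □

PROOF OF LEMMA 2.2. For a rational $\gamma\in[0,1/(2m))$ and a positive integer $H$, put $Y_n=\exp(\gamma n\log n+Hn)$ and
$$\Omega(\gamma,H)=\{|y_t|\le Y_t\text{ for all }t\ge1\}.$$
These countably many events cover $\{\Gamma<1/(2m)\}$, and those with $\gamma=0$ cover $\{\Gamma_0<\infty\}$. We fix one of them and work on it. Below, "large $n$" means $n\ge n_0(\omega)$, where $n_0$ *does not depend on* $b$.

*Step 1. Constants.* Choose $\nu>1$ with $\alpha=\nu\gamma m<1/2$, and put
$$G_n=\nu m(\gamma\log n+2K_1+H+2).$$
Then $e^{-G_n}=c_2n^{-\alpha}$ for a constant $c_2\in(0,1)$. Let
$$c_1=\frac{1-1/\nu}{2m},\qquad\kappa_0=\frac1{8K_2},\qquad c_3=\frac{c_1c_2\kappa_0}{4K^2},\qquad K_3=m(m^2+1)+1.$$
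Choose $\delta>0$ with $2(K_3+1)\delta\le c_3^2$. In particular $\delta K_3\le1$ and $\delta m^2\le1/2$. Define
$$l_n=\delta n^{1-2\alpha},\qquad R_n=e^{(m^2+1)l_n}\le e^n,\qquad U_n=\gamma n\log n+(H+K_1+4)n.$$
Call $b$ *$n$-separated* if none of the distances $|\mu_i-\lambda_j|$ lies in $(e^{-U_n},e^{-l_n})$.

*Step 2. Two uniform bounds.* Let $\mathscr G_n$ be the set of pairs consisting of a splitting and a vector $g\in\mathbb Z^q$ with $0<\|g\|\le2R_n$. For large $n$,
$$\operatorname{card}\mathscr G_n\le2^m(4R_n+1)^m\le e^{K_3l_n}\le e^n.$$
For such a pair define $M_t$ and $w_t$ by (A.3), using the unit vector $g/\|g\|$. Put
$$h_t^*=\chi(g'X_{t-1}/\|X_{t-1}\|),\qquad W_t=h_t^*\operatorname{sgn}(u_t+\kappa_0w_t).$$
By the Borel–Cantelli lemma, almost surely for large $n$ the event of Lemma A.2 occurs for every pair in $\mathscr G_n$. By (A.1), the inequality
$$\sum_{t=m+1}^n\{W_t-E(W_t\mid\mathscr F_{t-1})\}\ge-\{2n(K_3+1)l_n\}^{1/2}\ge-c_3n^{1-\alpha}\tag{A.7}$$
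fails for some pair with probability at most $e^{-l_n}$. This is summable because $\alpha<1/2$. So (A.7) too holds for all pairs and all large $n$, almost surely.

*Step 3. Choice of the instrument.* Let $n$ be large and let $b\in B_\rho$ be $n$-separated. Lemma A.3 applies with $\eta_1=e^{-U_n}$ and $\eta_2=e^{-l_n}$. It provides a splitting together with $a$, $\theta$, $\kappa$ and $d$. Choose $g\in\mathbb Z^q$ with $|g_i-R_n\theta_i|\le1/2$ for all $i$. Then
$$R_n/2\le\|g\|\le2R_n,\qquad\bigl\|g/\|g\|-\theta\bigr\|\le m/R_n.$$
The splitting and $g$ thus form a pair in $\mathscr G_n$, and the notation of Step 2 now refers to this pair.

The map $\theta\mapsto\det V_\theta$ is Lipschitz on the unit ball. Hence $|\det V_{g/\|g\|}|\ge e^{-m^2l_n}/(2K_2)$ for large $n$. By Cramer's rule there is a $c>0$, depending only on $\beta$ and $\rho$, such that for all $t$
$$ce^{-m^2l_n}\|X_t\|\le M_t\le c^{-1}\|X_t\|.\tag{A.8}$$
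Since $X_\tau\ne0$ and $m^2l_n\le n/2$, for large $n$ we have $M_\tau\ge e^{-n}$ and $\max_{t\le n}M_t\le e^nY_n$. Lemma A.2(a) and (A.8) now give
$$\|X_t\|\ge e^{-(K_1+2)n},\qquad\tau\le t\le n.\tag{A.9}$$
Lemma A.2(b), with $G=G_n$, shows that at least $(1-1/\nu)n/m-\tau-1\ge c_1n$ times $t\in(\tau,n]$ satisfy
$$|w_t|\ge c_2n^{-\alpha}\max(M_{t-1},\sigma_t).\tag{A.10}$$

*Step 4. The drift.* At a time satisfying (A.10), we obtain from (A.8)
$$|g'X_{t-1}|=\|g\|\,|w_t|\ge\tfrac12cc_2n^{-\alpha}e^{l_n}\|X_{t-1}\|\ge2\|X_{t-1}\|$$
for large $n$. Hence $h_t^*=\operatorname{sgn}w_t\ne0$, and Lemma A.1(b) gives $E(W_t\mid\mathscr F_{t-1})\ge K^{-2}\kappa_0c_2n^{-\alpha}$. At every other time $h_t^*$ is zero or has the sign of $w_t$, so $E(W_t\mid\mathscr F_{t-1})\ge0$. The conditional means therefore add up to at least $4c_3n^{1-\alpha}$, and (A.7) yields
$$\sum_{t=m+1}^nW_t\ge3c_3n^{1-\alpha}.\tag{A.11}$$

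*Step 5. Comparison with the observable statistic.* Let $\tau<t\le n$. We have $e^{-U_n}Y_n=e^{-(K_1+4)n}$. Lemma A.3 and (A.9) thus give
$$\max\{\|X_{t-1}(a)-X_{t-1}\|,\ |d(L)y_t|\}\le mK_2e^{-2n}\|X_{t-1}\|.\tag{A.12}$$
Since $\chi$ has Lipschitz constant 1 and $\|g\|\le2e^n$, it follows that $|h_t(a,g)-h_t^*|\le4mK_2e^{-n}\le1/n$ for large $n$. Furthermore,
$$r_t(b)-u_t=\frac\kappa{R_n}(g'X_{t-1}+\Delta_t),\qquad\Delta_t=(R_n\theta-g)'X_{t-1}+R_nd(L)y_t.$$
By (A.12) and the choice of $g$, $|\Delta_t|\le\frac34\|X_{t-1}\|$ for large $n$.

If $h_t^*\ne0$, then $|g'X_{t-1}|>\|X_{t-1}\|$. In that case $r_t(b)-u_t$ has the sign of $h_t^*$, and
$$|r_t(b)-u_t|\ge\frac{\kappa\|g\|}{4R_n}|w_t|\ge\kappa_0|w_t|.$$
As the sign function is monotone, $h_t^*\operatorname{sgn}r_t(b)\ge W_t$. This inequality is trivial if $h_t^*=0$. Bounding the terms with $t\le\tau$ by 1 in absolute value and using (A.11), we find for large $n$
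$$S_n(b,a,g)\ge3c_3n^{1-\alpha}-2\tau-1\ge2c_3n^{1-\alpha}.$$
On the other hand, for large $n$,
$$\operatorname{size}(g)+2\log(n+1)\le2m\{1+\log(1+2R_n)\}+2\log(n+1)\le2K_3l_n\le c_3^2n^{1-2\alpha}.$$
We have proved that, for large $n$,
$$D_T(b)\ge c_3^2n^{1-2\alpha}\quad\text{for all }T\ge n\text{ and all }n\text{-separated }b\in B_\rho.\tag{A.13}$$

*Step 6. Choice of $n$.* Given a large $T$, put $n(0)=T$. For $0\le k<m^2$ let $n(k+1)$ be the largest integer $n$ with $U_n\le l_{n(k)}$. The $n(k)$ decrease, and the $m^2+1$ intervals
$$(e^{-U_{n(k)}},e^{-l_{n(k)}}),\qquad0\le k\le m^2,$$
are disjoint. There are only $m^2$ distances $|\mu_i-\lambda_j|$, so every $b\in B_\rho$ is $n(k)$-separated for some $k$.

If $\gamma=0$, then $\alpha=0$ and both $U_n$ and $l_n$ are linear in $n$. Hence $n(m^2)\ge c'T$ for some $c'>0$ and all large $T$. In general $U_n\le n^2$ for large $n$, so $n(k+1)\ge\lfloor l_{n(k)}^{1/2}\rfloor$, and $n(m^2)\ge T^{c'}$ for some $c'>0$ and all large $T$. Inserting these bounds into (A.13) proves (b) and (a), respectively. □

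PROOF OF THEOREM 2.3. By Lemma 2.1, $D=\sup_TD_T(\beta)$ is finite a.s. The value of (2.3) at $p_0$ is at most $D+p_0C(T)$, and its value at any $p>p_0$ is at least $(p_0+1)C(T)$. This proves (a).

Every $b\in\mathbb R^p$ with $p<p_0$ lies in $B_\rho$ for $\rho=|\beta_{p_0}|$. In cases (b) and (c), Lemma 2.2 therefore gives $D_T^*(p)>D+p_0C(T)$ for all $p<p_0$ and all large $T$. Hence $\hat p_T=p_0$ for large $T$, and then $D_T(\hat\beta_T)\le D+1$. Applying Lemma 2.2 with $\rho=1,1/2,1/3,\dots$ shows that $\hat\beta_T\to\beta$. □

PROOF OF COROLLARY 2.4. By Khinchin's theorem [Feller (1971), Section V.9], a symmetric unimodal law is the law of $\sigma\varepsilon$, where $\varepsilon$ is uniform on $(-1,1)$ and independent of $\sigma\ge0$. The law of $\sigma$ is determined by the given law and depends measurably on it.

Construct a copy of $(y_t)$ recursively. At time $t$, first draw $\sigma_t$ from the mixing law that belongs to $y_1,\dots,y_{t-1}$, and then draw an independent uniform $\varepsilon_t$. Let $\mathscr F_{t-1}$ be generated by everything drawn before $\varepsilon_t$. The copy satisfies (1) and (2) with $K=2$. Lemmas 2.1 and 2.2 are statements about the law of $(y_t)$ only, so they hold for the original process, and Theorem 2.3 follows as before. □

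PROOF OF THEOREM 3.1. Conditions (1) and (2) hold with $\sigma_t=(t!)^\gamma$ and $K=3$. Almost surely $t^{-2}\le|\varepsilon_t|\le t$ for large $t$, so $\Gamma=\gamma$.

Under $P_\beta$ we have $y_t=\sum_{k<t}\pi_ku_{t-k}$ with $|\pi_k|\le\|\psi_\beta\|^k$. Also $\sigma_{t-k}/\sigma_t\le(k!)^{-\gamma}$. Hence $E_\beta y_t^2\le\text{const}\cdot\sigma_t^2$. The Kullback–Leibler divergence between the laws of $(y_1,\dots,y_T)$ under $\beta$ and $\tilde\beta$ is therefore
$$\frac{(\beta_m-\tilde\beta_m)^2}2\sum_{t=m+1}^T\frac{E_\beta y_{t-m}^2}{\sigma_t^2}\le\text{const}\cdot\sum_{t>m}(t-m+1)^{-2\gamma m}<\infty.$$
As this bound does not depend on $T$, the likelihood ratios are uniformly integrable under $P_{\tilde\beta}$. Thus $P_\beta\ll P_{\tilde\beta}$, and the converse follows by symmetry. □

PROOF OF THEOREM 3.2. For $k\ge0$ let $I_k$ be the uniform density on $(-2^k,2^k)$ and put $J_k(x)=3\cdot4^{-k}xI_k(x)$. Then
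$$\int J_k=0,\qquad\int xJ_k(x)\,dx=1,\qquad|J_k|\le3\cdot2^{-k}I_k.$$
Moreover $I_{k-1}\le2I_k$ for $k\ge1$.

For $t\ge2$ let $N=N_t=\lceil2\log_2(t+1)\rceil$. Define weights $\pi_k=2^{-k-1}$ for $0\le k<N$ and $\pi_N=2^{-N}$, and let $s_k=\pi_0+\cdots+\pi_k$, so that $s_N=1$. With the convention $s_{-1}J_{-1}=0$, put
$$F_k=I_k+\beta\pi_k^{-1}(s_kJ_k-s_{k-1}J_{k-1}),\qquad0\le k\le N.$$
Then $|F_k-I_k|\le30|\beta|I_k\le I_k/2$. So $F_k$ is a probability density, and its mean is $\beta$. The corrections telescope:
$$\sum_k\pi_kF_k=\sum_k\pi_kI_k+\beta J_N.\tag{A.14}$$

Let $y_1$ be uniform on $(-1,1)$. Independently for each $t\ge2$, draw $k_t$ with probabilities $\pi_k$ and then $Z_t$ with density $F_{k_t}$. Set $y_t=Z_ty_{t-1}$, and let $\mathscr F_{t-1}$ be generated by $y_1,\dots,y_{t-1}$ and $k_2,\dots,k_t$. For $t\ge2$ we then have $u_t=y_t-\beta y_{t-1}=\sigma_t\varepsilon_t$ with
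$$\sigma_t=2^{k_t}|y_{t-1}|>0,\qquad\varepsilon_t=\operatorname{sgn}(y_{t-1})\,2^{-k_t}(Z_t-\beta).$$
Given $\mathscr F_{t-1}$, the variable $\varepsilon_t$ has mean zero. Its density is carried by an interval of length 2 whose midpoint has modulus at most $1/60$, and lies between $1/4$ and $3/4$ there. For $\beta=0$ we also take $\sigma_1=1$ and $\varepsilon_1=y_1$. Each $u_t$ is bounded, and (a) follows.

The $Z_t$ are independent with densities (A.14). Since $|\beta J_N|\le\pi_NI_N/20$, the densities for $\beta$ and for 0 are equivalent. Their $L^1$-distance is at most $2^{-N_t}\le(t+1)^{-2}$. By the theorem of Kakutani (1948), products of equivalent factors with summable squared Hellinger distances are equivalent. Hence the laws of $(y_t)$ for different $\beta$ are equivalent.

For $\beta=0$, the variables $\log|Z_t|$ are independent with bounded variances, and $E\log|Z_t|=Ek_t\log2-1\le\log2-1<0$. By the strong law $y_t\to0$ exponentially fast a.s. By equivalence this holds for every $\beta$. Finally $|u_t|\le\{2(t+1)^2+1\}|y_{t-1}|$, which gives (b) and (c). □

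PROOF OF THEOREM 3.3. The error sequence has independent Gaussian coordinates with positive summable variances, so its law has full support in $\ell^2$. For $|\beta|<1$ the operator $(1-\beta L)^{-1}$ is a homeomorphism of $\ell^2$. Thus $y=(y_t)$ has full support in $\ell^2$ as well.

The residual sums of squares of orders 0 and 1 converge to $s$ and $s-\Delta$, where
$$s=\sum_{t\ge2}y_t^2,\qquad\Delta=\Bigl(\sum_{t\ge2}y_ty_{t-1}\Bigr)^2\Big/\sum_{t\ge1}y_t^2.$$
Each criterion selects order 1 if $R_T>x_T$ and order 0 if $R_T<x_T$, where $x_T\ge0$ is nonrandom. Here $R_T$ converges to $R=\log\{s/(s-\Delta)\}$ for the first criterion and to $R=\Delta$ for the second. In both cases $R$ is continuous near $(0,1,0,\dots)$, where it vanishes, and near $(1,1,0,\dots)$, where it is positive. So for every $|\beta|<1$ we have $P(R>0)>0$, and $P(R<x)>0$ for all $x>0$.

Pass to a subsequence along which $x_T\to x\in[0,\infty]$. If $x=0$, the probability of selecting order 1 at $\beta=0$ does not tend to zero. If $x>0$, the probability of selecting order 0 at $\beta=\beta^*$ does not tend to zero. □

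## REFERENCES

AZUMA, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Math. J.* **19** 357–367.

BAHADUR, R. R. and SAVAGE, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

BARRON, A. R. and COVER, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37** 1034–1054.

BOSWIJK, H. P., CAVALIERE, G., DE ANGELIS, L. and TAYLOR, A. M. R. (2023). Adaptive information-based methods for determining the co-integration rank in heteroskedastic VAR models. *Econometric Rev.* **42** 725–757.

CAMPBELL, B. and DUFOUR, J.-M. (1995). Exact nonparametric orthogonality and random walk tests. *Rev. Econom. Statist.* **77** 1–16.

CAVALIERE, G., PHILLIPS, P. C. B., SMEEKES, S. and TAYLOR, A. M. R. (2015). Lag length selection for unit root tests in the presence of nonstationary volatility. *Econometric Rev.* **34** 512–536.

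COUDIN, E. and DUFOUR, J.-M. (2009). Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. *Econom. J.* **12** S19–S49.

DARLING, D. A. and ROBBINS, H. (1967). Confidence sequences for mean, variance, and median. *Proc. Nat. Acad. Sci. U.S.A.* **58** 66–68.

FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

GUO, S., LI, D. and LI, M. (2019). Strict stationarity testing and GLAD estimation of double autoregressive models. *J. Econometrics* **211** 319–337.

HANNAN, E. J. and QUINN, B. G. (1979). The determination of the order of an autoregression. *J. Roy. Statist. Soc. Ser. B* **41** 190–195.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

KAKUTANI, S. (1948). On equivalence of infinite product measures. *Ann. of Math.* **49** 214–224.

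LAI, T. L. and WEI, C. Z. (1983). Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. *J. Multivariate Anal.* **13** 1–23.

LI, D., GUO, S. and ZHU, K. (2019). Double AR model without intercept: An alternative to modeling nonstationarity and heteroscedasticity. *Econometric Rev.* **38** 319–331.

LING, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. *J. Roy. Statist. Soc. Ser. B* **67** 381–393.

NIELSEN, B. (2006). Order determination in general vector autoregressions. In *Time Series and Related Topics* (H.-C. Ho, C.-K. Ing and T. L. Lai, eds.). *IMS Lecture Notes Monogr. Ser.* **52** 93–112.

PAULSEN, J. (1984). Order determination of multivariate autoregressive time series with unit roots. *J. Time Ser. Anal.* **5** 115–127.

PAULSEN, J. and TJØSTHEIM, D. (1985). Least squares estimates and order determination procedures for autoregressive processes with a time dependent variance. *J. Time Ser. Anal.* **6** 117–133.

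PÖTSCHER, B. M. (1989). Model selection under nonstationarity: Autoregressive models and stochastic linear regression models. *Ann. Statist.* **17** 1257–1274.

ROUSSEEUW, P. J. and HUBERT, M. (1999). Regression depth. *J. Amer. Statist. Assoc.* **94** 388–402.

SIMCHOWITZ, M., MANIA, H., TU, S., JORDAN, M. I. and RECHT, B. (2018). Learning without mixing: Towards a sharp analysis of linear system identification. *Proc. Mach. Learn. Res.* **75** 439–473.

TSAY, R. S. (1984). Order selection in nonstationary autoregressive models. *Ann. Statist.* **12** 1425–1433.

WEI, C. Z. (1992). On predictive least squares principles. *Ann. Statist.* **20** 1–42.

XU, K.-L. and PHILLIPS, P. C. B. (2008). Adaptive estimation of autoregressive models with time-varying variances. *J. Econometrics* **142** 265–280.

ZHU, K. (2019). Statistical inference for autoregressive models under heteroscedasticity of unknown form. *Ann. Statist.* **47** 3185–3215.

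ZHU, K. and LING, S. (2015). LADE-based inference for ARMA models with unspecified and heavy-tailed heteroscedastic noises. *J. Amer. Statist. Assoc.* **110** 784–794.
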